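\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\GSV}{\mathcal{G}_{\mathrm{SV}}}
\newcommand{\GMSE}{\mathcal{G}_{\mathrm{MSE}}}

\title{\Large A Short Proof of the Approximation Theorem for Competing Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several experimenters bid for the same subjects, the accuracy of each experiment depends on everyone's bids. Stoica, Nastl, and Hardt modeled this situation as a game. Their main theorem says that every Nash equilibrium for a tractable proxy, the expected sample value, is an approximate equilibrium for estimation error. With $k$ experimenters and budgets of at least $B$, the stated multiplicative loss is $O(k/\sqrt{B})$ and the additive loss is $O(\exp(-B/k^2))$. We give a self-contained proof, under a page long, that uses no concentration inequality and no description of the equilibria. Leaving out one subject at a time shows that the reciprocal of the estimation error is always within $2$ of the expected sample value, and the theorem follows. The proof also gives a stronger conclusion: the multiplicative loss is $O(k/B)$ and the additive loss is zero.
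\end{abstract}

\section{Introduction}

Randomized experiments often share their subjects. On an advertising platform, for example, many advertisers test their campaigns on the same users, and their bids decide whose ad appears in which position. An ad shown lower on the page has a weaker effect, so it yields a less informative observation. An advertiser who wants an accurate estimate must therefore bid with the other advertisers in mind.

\citet{stoica2024} formalize this problem through two games. In the first, each player minimizes an estimation error, which is the expected truncated reciprocal of a weighted count of her samples. In the second, she maximizes the expectation of the weighted count itself, called the \emph{sample value}. The second objective is additive over subjects and much easier to analyze. Its usefulness depends on the answer to one question:

\begin{quote}
\centering
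\textit{How much accuracy can a player lose by maximizing expected sample value?}
\end{quote}

Their main result (Theorem~2.2 of their paper) says that the loss is small when budgets are large. We give a simpler proof of this result.

\subsection{Our contribution}

Call the reciprocal of a player's estimation error her \emph{precision}. We show that under every profile of bids, a player with expected sample value $\mu$ has precision between $\mu-2$ and $\mu+1$. A player who maximizes $\mu$ can therefore gain at most $3$ in precision by deviating. At equilibrium $\mu$ is at least of order $B/k$, where $k$ is the number of players and $B$ is the smallest budget, so the relative gain is $O(k/B)$.

The only tools are independence and Jensen's inequality. The resulting bound implies the original theorem for all values of $k$ and $B$. It also gives a vanishing loss as soon as $B=\omega(k)$, where the original bound requires $B=\omega(k^2)$.

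\subsection{Related work}

The model and the approximation theorem are due to \citet{stoica2024}, whose allocation rule extends that of \citet{maehara2015}. Theirs is the only earlier proof we know. It applies the inequality of \citet{mcdiarmid1989} to the sample value, transfers the concentration bound to its reciprocal, and splits the expected error over a good event and a bad event. It also uses the fact that equilibria exhaust the budgets, and it treats deviations that leave budget unspent separately. The result is a trade-off $\eta=2\exp(-\Omega(\epsilon^2B/k^2))$ between the additive loss $\eta$ and the multiplicative loss $\epsilon$. Both losses can then be made to vanish when $B=\omega(k^2)$. For $\epsilon$ of order $k/\sqrt{B}$, however, the trade-off gives only a constant $\eta$. Our proof removes all of these steps and attains the two stated rates together. We keep two of their ideas: bounding the error of a deviation by Jensen's inequality, and bounding the sample value by the chance of coming first in the random order.

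Inverse moments of random counts have a long literature \citep{chao1972,lew1976}. \citet[Section~3.4.3]{arlot2009} gives non-asymptotic bounds for binomial, hypergeometric, and Poisson variables, and \citet{sung2010} gives asymptotic approximations for more general nonnegative sums. Our Lemma~\ref{lem:precision} is an elementary bound of the same kind, for summands that may have different distributions and non-integer values.

The leave-one-out step behind that lemma is a standard device of the Stein--Chen method \citep{chen1975}. In the form we use, it expresses the known fact that a sum of independent $[0,1]$-valued variables has a bounded size-bias coupling \citep[Example~5.3 and Proposition~5.1]{arratia2015}. \citet{ghosh2011} and \citet{arratia2015} derive tail bounds from such couplings. We claim no novelty for the device. Our contribution is to apply it directly to the estimation error, which makes tail bounds unnecessary.

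\section{Games and objectives}
\label{sec:games}

We work in the model of \citet{stoica2024}. There are $k$ treatment administrators (admins) and $n$ subject slots, each with $k$ ranks. The game is specified as follows.

\begin{itemize}
\item Admin $a$ has an integer budget $B^{(a)}\ge1$, and we write $B=\min_a B^{(a)}$. A strategy $\x_a\in\mathcal{D}_a$ places a bid $\x_a(t)\in\{0,1,\dots,C\}$ on each slot $t$, with total at most $B^{(a)}$. Here $C\ge1$ is the maximum bid. Budgets can be spent in full, so $B^{(a)}\le Cn$.\footnote{The original paper defines a budget as a total of bids, which implies this inequality. Its proof is written for $B^{(a)}\le n$.}
\item Given the profile $\x=(\x_1,\dots,\x_k)$, a randomized allocation rule gives each admin at most one rank at each slot.
\item At rank $r$, the treatment effect is multiplied by a known factor $\alpha_r\in[0,1]$, with $\alpha_1=1$.
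\end{itemize}

\subsection{Objective design}

Fix an admin $a$. Let $X_t=\alpha_r^2$ if she receives rank $r$ at slot $t$, and let $X_t=0$ if she receives no rank there. If $n_r$ counts her slots at rank $r$, her sample value is
\[
S=\sum_{r=1}^k n_r\alpha_r^2=\sum_{t=1}^n X_t .
\]

\paragraph{Estimation error objective.} Motivated by a minimax analysis, \citet{stoica2024} measure the error of such a sample by $\min(1/S,1)$, read as $1$ when $S=0$. In the game $\GMSE$, the utility of admin $a$ is $-L_a(\x)$, where
\[
L_a(\x)=\E\left[\frac{1}{\max(S,1)}\right]\in(0,1].
\]

\paragraph{Sample value objective.} In the game $\GSV$, her utility is
\[
\mu_a(\x)=\E[S].
\]
Both expectations are over the allocation of ranks under $\x$.

\subsection{Main result}

\begin{theorem}
\label{thm:main}
Let $p\in(0,1]$ be the relevance parameter of the allocation rule. Every Nash equilibrium of $\GSV$ is an $(\epsilon,\eta)$-approximate Nash equilibrium of $\GMSE$ with
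\[
\epsilon=\frac{9k}{p\,\min(B,n)}\le\frac{9C}{p}\cdot\frac{k}{B}
\qquad\text{and}\qquad
\eta=0 .
\]
\end{theorem}

Theorem~2.2 of \citet{stoica2024} is the same statement with $\epsilon=O(k/\sqrt{B})$ and $\eta=O(\exp(-B/k^2))$, for constant $p$ and $C$. It follows from Theorem~\ref{thm:main}, because $B\ge\sqrt{B}$ and increasing $\epsilon$ or $\eta$ only weakens the conclusion. Complete proofs are in the Appendix.

\paragraph{Nash equilibrium.} As in the original theorem, strategies are pure. A profile $\x$ is a Nash equilibrium of $\GSV$ if $\mu_a(\x)\ge\mu_a(\x_a',\x_{-a})$ for every admin $a$ and every $\x_a'\in\mathcal{D}_a$. The approximate notion is Definition~2.3 of \citet{stoica2024}, which we write in terms of errors.

\begin{definition}
A profile $\x$ is an $(\epsilon,\eta)$-approximate Nash equilibrium of $\GMSE$ if
\[
L_a(\x)\le(1+\epsilon)\,L_a(\x_a',\x_{-a})+\eta
\qquad\text{for every admin $a$ and every }\x_a'\in\mathcal{D}_a .
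\]
\end{definition}

\paragraph{Allocation rule.} Slots are allocated independently of one another. At slot $t$, the ranks $1,\dots,k$ are offered in turn. For each rank, the admins who have no rank yet at this slot are put in a uniformly random order and make one attempt each. The attempt of admin $a$ succeeds with probability $1-(1-p)^{\x_a(t)}$, so a zero bid always fails. The first admin to succeed, if there is one, receives the rank.

\medskip
\noindent\emph{Proof sketch for Theorem~\ref{thm:main}:} The precision $1/L_a$ always lies in $[\mu_a-2,\mu_a+1]$ (Section~\ref{sec:error}). At an equilibrium of $\GSV$ no deviation raises $\mu_a$, so none raises the precision by more than $3$. This gain is small in relative terms, because $\mu_a=\Omega(B/k)$ at equilibrium (Section~\ref{sec:value}).

\section{A leave-one-out analysis of the estimation error objective}
\label{sec:error}

Under any fixed profile, the contributions $X_1,\dots,X_n$ are independent and lie in $[0,1]$. These two facts suffice to compare the objectives.

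\begin{lemma}
\label{lem:precision}
Let $S=X_1+\dots+X_n$ be a sum of independent $[0,1]$-valued random variables. Put $\mu=\E[S]$ and $L=\E[1/\max(S,1)]$. Then
\[
\mu-2\le\frac1L\le\mu+1 .
\]
\end{lemma}

The upper bound comes from Jensen's inequality. For the lower bound, we expand $\mu L=\sum_t\E[X_t]\,L$ and remove $X_t$ from the denominator of the $t$-th term. Independence then moves $X_t$ inside the expectation, where the numerators add up to $S$ and nearly cancel the denominator.

\section{The sample value at a Nash equilibrium}
\label{sec:value}

We need only one fact about the size of equilibrium utilities. It comes from comparing with a single deviation, in which the admin spreads her bids over as many slots as possible.

\begin{lemma}
\label{lem:value}
If $\x$ is a Nash equilibrium of $\GSV$, then $\mu_a(\x)\ge p\,\min(B,n)/k$ for every admin $a$.
\end{lemma}

The existence and form of these equilibria are the subject of a separate statement of \citet[Theorem~2.1]{stoica2024}, which we neither use nor reprove.

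\section{Discussion and future directions}

The argument uses little about the allocation rule. For any rule that treats slots independently, a best response in $\GSV$ of value $\mu>0$ is within a factor $1+9/\mu$ of a best response in $\GMSE$. The comparison also runs in the other direction. If a deviation does not decrease $L_a$, then by Lemma~\ref{lem:precision} it increases $\mu_a$ by at most $3$. Hence at a Nash equilibrium of $\GMSE$, no admin can gain more expected sample value than three top-ranked samples would provide.

We have not determined whether the order $k/B$ is optimal for this allocation rule. Another direction is to allow dependence between slots, as happens when a platform paces an advertiser's spending over time. The proof uses independence across slots only in the equality in~\eqref{eq:chain}, so that is the step such an extension would have to replace.

\appendix
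\section{Appendix}

\subsection{Proof for the Section~\ref{sec:games} result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a Nash equilibrium $\x$ of $\GSV$, an admin $a$, and any $\x_a'\in\mathcal{D}_a$. Let $\mu,L$ be her expected sample value and error under $\x$, and let $\mu',L'$ be those under $(\x_a',\x_{-a})$. Since $\mu'\le\mu$, applying Lemma~\ref{lem:precision} to both profiles gives
\[
\frac{1}{L'}\le\mu'+1\le\mu+1\le\frac1L+3,
\qquad\text{that is,}\qquad
L\le(1+3L)\,L' .
\]
The same lemma and $L\le1$ give $\mu L\le1+2L\le3$. By Lemma~\ref{lem:value} and $\min(B,n)\ge B/C$,
\[
3L\le\frac{9}{\mu}\le\frac{9k}{p\,\min(B,n)}\le\frac{9Ck}{pB}. \qedhere
\]
\end{proof}

\subsection{Proof for the Section~\ref{sec:error} result}

\begin{proof}[Proof of Lemma~\ref{lem:precision}]
Let $M=\max(S,1)$, so that $L=\E[1/M]$. Jensen's inequality gives $1/L\le\E[M]\le\mu+1$.

For the other bound, let $M_t=\max(S-X_t,1)$ and $N=\max(S-1,1)$. Since $0\le X_t\le1$ and $N\ge1$,
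\[
N\le M_t\le M
\qquad\text{and}\qquad
S\le M\le N+1\le2N .
\]
Moreover, $X_t$ is independent of $M_t$. Therefore
\begin{equation}
\label{eq:chain}
\mu L
\le\sum_{t}\E[X_t]\,\E\left[\frac{1}{M_t}\right]
=\sum_{t}\E\left[\frac{X_t}{M_t}\right]
\le\E\left[\frac{S}{N}\right]
\le1+\E\left[\frac{1}{N}\right]
\le1+2L .
\end{equation}
Dividing by $L>0$ gives $\mu-2\le1/L$.
\end{proof}

\subsection{Proof for the Section~\ref{sec:value} result}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Admin $a$ can deviate to a strategy with positive bids on at least $\min(B,n)$ slots. At each of these slots she is first in the order for rank $1$ with probability $1/k$, and she then succeeds with probability at least $p$, whatever the others bid. Since $\alpha_1=1$, each such slot has $\E[X_t]\ge p/k$. The deviation thus has expected sample value at least $p\,\min(B,n)/k$, and her equilibrium strategy does at least as well.
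\end{proof}

\end{document}
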